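\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dcov}{\mathrm{dcov}}

\title{A Short Proof of the Validity of the Independent Block Bootstrap for the Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
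\maketitle

\begin{abstract}
Betken, Dehling and Kroll showed that the null distribution of the empirical distance covariance of two absolutely regular time series can be estimated by resampling blocks from each series separately. We give a short proof of their theorem. It consists of a law of large numbers and a coupling in one fixed Hilbert space, and the only limit theorem it quotes is Ibragimov's central limit theorem for real sequences. The proof requires no densities, works under weaker moment and mixing conditions, and extends the admissible block lengths from $\mathcal{O}(\log(n)^\gamma)$, $\gamma<1/2$, to $o(\sqrt n)$. This range is optimal.
\end{abstract}

\section{Introduction}
Let $Z_k=(X_k,Y_k)$, $k\in\N$, be a strictly stationary process in $\R^{\ell_1}\times\R^{\ell_2}$, and write $(X,Y)$ for a copy of $Z_1$. We are concerned with the hypothesis
\[
  H_0:\ (X_k)_{k\in\N}\text{ and }(Y_k)_{k\in\N}\text{ are independent}.
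\]
A natural test statistic comes from the distance covariance of \citet{srb},
\begin{equation}\label{eq:dcov}
  \dcov(X,Y):=\iint|\phi_{X,Y}(s,t)-\phi_X(s)\phi_Y(t)|^2\,w_1(s)w_2(t)\,\mathrm{d}s\,\mathrm{d}t .
\end{equation}
Here $\phi$ stands for a characteristic function, and $w_j(s)=c_j|s|^{-\ell_j-1}$ with constants $c_j>0$ whose values play no role below. The integral vanishes precisely when $X$ and $Y$ are independent. Inserting the empirical characteristic functions of $Z_1,\ldots,Z_n$ gives the empirical distance covariance $\dcov_n(X,Y)$.

Under $H_0$, the statistic $n\,\dcov_n(X,Y)$ has a weak limit $\zeta$. \citet{srb} prove this for i.i.d.\ data, and \citet{davis} and \citet{kroll} prove it for mixing data. Since the law of $\zeta$ is unknown, \citet{bdk} estimate it by resampling non-overlapping blocks of length $d=d(n)$, independently for the two series. Their main result, Theorem~1 of that paper, states that this estimate is consistent in the Wasserstein distance, whether or not $H_0$ holds.

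Their proof, the only one known to us, treats the distance covariance as a V-statistic of order six. It combines a Hoeffding decomposition, moment bounds for the degenerate terms, a limit theorem for triangular arrays, and a coupling of resampled blocks with independent blocks drawn from the true distributions. The blocks lie in spaces of growing dimension, so the coupling needs a Wasserstein bound for empirical measures that is explicit in the dimension. The authors obtain it by extending the work of \citet{dereich} to mixing data. This step is responsible for their assumption of bounded densities and for their logarithmic block length.

In the present paper, we do not estimate the distribution of a block. A pair of blocks enters the leading term of the statistic only through one normalised sum, and this sum lies in a Hilbert space that does not depend on $n$. The empirical distribution of these sums converges to a Gaussian law. No rate is needed, because a Gaussian law is invariant under the normalised convolution which the bootstrap performs.

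Several of the ingredients are well known. The Hilbert space form of the distance covariance is developed by \citet{lyons} and \citet{sejdinovic}. \citet{dsw} use Hilbert spaces to bootstrap degenerate V-statistics of dependent data. \citet{diz} use them to derive the null limit of kernel independence statistics and to justify a wild bootstrap. The coupling of sums goes back to \citet{mallows} and \citet{bf}. The idea of deducing the validity of a block bootstrap from that of subsampling is due to \citet{prw} and is developed for real-valued statistics by \citet{tewes}; see also \citet{radulovic}. Our argument is closest to theirs. The bootstrap theorems in these works do not cover the present scheme, which joins the $i$-th block of one series to the $j$-th block of the other, and we use none of them. What we add is the analysis of this doubly indexed array, including the case where the two series are dependent.

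Section~\ref{sec:statistic} describes the statistic and the bootstrap in Hilbert space terms. Section~\ref{sec:main} lists the facts that we quote and states the results. Section~\ref{sec:outline} explains the plan of the proof, and Appendix~\ref{app} carries it out in full.

\section{Test Statistic and Bootstrap Technique}
\label{sec:statistic}
Let $\cH_1$, $\cH_2$ and $\cH$ be the spaces of complex functions $f$ with $f(-\,\cdot)=\overline{f}$ that are square integrable against $w_1(s)$, $w_2(t)$ and $w_1(s)w_2(t)$, respectively. The weights are even, so the $L_2$ inner products are real, and these are real separable Hilbert spaces. With $(f\otimes g)(s,t):=f(s)g(t)$, Fubini's theorem gives
\begin{equation}\label{eq:tensor}
  \langle f\otimes g,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle
  \qquad(f,f'\in\cH_1,\ g,g'\in\cH_2).
\end{equation}
For $x\in\R^{\ell_1}$, the function $a(x):s\mapsto e^{\mathrm{i}s\cdot x}-1$ is bounded in modulus by $\min\{2,|s||x|\}$ and hence belongs to $\cH_1$. Rotating and rescaling $s$ shows that $\|a(x)-a(x')\|^2$ is a constant multiple of $|x-x'|$. Define $b:\R^{\ell_2}\to\cH_2$ in the same way, and put
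\[
  A_k:=a(X_k)-\E a(X_k),\qquad B_k:=b(Y_k)-\E b(Y_k).
\]
If $Z_1$ has a finite $p$-th moment, then $A_k$ and $B_k$ have finite $2p$-th moments. The difference in Eq.~\eqref{eq:dcov} is a covariance, so it is unchanged when constants are subtracted from $e^{\mathrm{i}s\cdot X}$ and $e^{\mathrm{i}t\cdot Y}$. The same is true of its empirical version. Hence
\begin{equation}\label{eq:norm}
  \dcov(X,Y)=\|\E[A_1\otimes B_1]\|^2,\qquad
  \dcov_n(X,Y)=\Big\|\frac1n\sum_{k=1}^nA_k\otimes B_k-\bar A_n\otimes\bar B_n\Big\|^2,
\end{equation}
where $\bar A_n$ and $\bar B_n$ are the means of the first $n$ terms.

The independent block bootstrap of \citet{bdk} works as follows. Set $N:=\lfloor n/d\rfloor$ and $m:=Nd$, and cut the first $m$ observations into $N$ consecutive blocks of length $d$. Draw indices $I_1,J_1,\ldots,I_N,J_N$ uniformly from $\{1,\ldots,N\}$, independently of each other and of the data. Concatenate the $X$-blocks numbered $I_1,\ldots,I_N$, and likewise the $Y$-blocks numbered $J_1,\ldots,J_N$. The bootstrap statistic $V^*$ is the empirical distance covariance of the resulting $m$ pairs. We write $\E^*$ for expectation given the data. Laws of starred variables are always conditional on the data.

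Write $A_{i,u}:=A_{(i-1)d+u}$ and $B_{j,u}:=B_{(j-1)d+u}$, and define
\[
  W_{ij}:=\frac1{\sqrt d}\sum_{u=1}^dA_{i,u}\otimes B_{j,u},\qquad
  Q_n:=\frac1{N^2}\sum_{i,j=1}^N\delta_{W_{ij}} .
\]
Let $\bar A^*$ and $\bar B^*$ be the means of the $m$ resampled values $A_{I_k,u}$ and $B_{J_k,u}$. Applied to the bootstrap sample, Eq.~\eqref{eq:norm} becomes
\begin{equation}\label{eq:boot}
  mV^*=\|S^*-R^*\|^2,\qquad
  S^*:=\frac1{\sqrt N}\sum_{k=1}^NW_{I_kJ_k},\qquad
  R^*:=\sqrt m\,\bar A^*\otimes\bar B^* .
\end{equation}
Given the data, the variables $W_{I_kJ_k}$ are i.i.d.\ with law $Q_n$.

\section{Main Theoretical Results}
\label{sec:main}
\subsection{Summary}
Theorem~\ref{thm:main} establishes the validity of the bootstrap and contains Theorem~1 of \citet{bdk}. It is followed by two complements, which its proof does not use. Proposition~\ref{prop:sharp} shows that the restriction $d=o(\sqrt n)$ can be relaxed under $H_0$, but not when $X$ and $Y$ are dependent. Corollary~\ref{cor:test} gives the level and the consistency of the resulting test.

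\subsection{Technical Preliminaries}
The total variation distance of two probability measures is $d_{TV}(P,P'):=\sup_F|P(F)-P'(F)|$. For random elements $U$ and $V$ of Polish spaces, let $\beta(U,V):=d_{TV}(\cL(U,V),\cL(U)\otimes\cL(V))$. This quantity does not increase if $U$ and $V$ are replaced by functions of themselves. The coefficients of absolute regularity are
\[
  \beta(k):=\sup_{j\in\N}\beta\big((Z_l)_{l\le j},(Z_l)_{l\ge j+k}\big)\quad(k\ge1),\qquad\beta(0):=1 .
\]
This agrees with the definition by finite partitions; see \citet{bradley}, Chapter~3.

For $r\in\{1,2\}$, the Wasserstein distance $d_r(P,P')$ is the infimum of $\|U-V\|_{L_r}:=(\E\|U-V\|^r)^{1/r}$ over all couplings $(U,V)$ of $P$ and $P'$. A random variable used as an argument of $d_r$ stands for its law, and $Pf$ means $\int f\,\mathrm{d}P$. We quote three classical facts.
\begin{enumerate}[(F1)]
  \item On a separable Hilbert space, $d_2$ is a complete metric on the probability measures with finite second moment. Convergence in $d_2$ is equivalent to weak convergence together with convergence of the integrals of $\|\cdot\|^2$ \citep[Theorems 6.9 and 6.18]{villani}.
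  \item On a separable metric space, there is a countable family of bounded continuous functions such that, for probability measures, $P_nf\to Pf$ for all $f$ in the family implies that $P_n$ converges weakly to $P$ \citep{varadarajan}.
  \item Let $(\eta_k)$ be a centred, strictly stationary real sequence with $\E|\eta_1|^p<\infty$ for some $p>2$, whose coefficients satisfy $\sum_k\beta(k)^{1-2/p}<\infty$. Then the variance of $n^{-1/2}\sum_{k\le n}\eta_k$ tends to some $\sigma^2\in[0,\infty)$, and its law converges weakly to $\mathcal N(0,\sigma^2)$ \citep[Theorem 18.5.3, stated there for the smaller strong mixing coefficients]{il}.
\end{enumerate}

\subsection{Results on the Test for Independence}
\begin{assumption}\label{ass}
  The process $(Z_k)_{k\in\N}$ is strictly stationary, and there is a $p>2$ such that $\E|Z_1|^p<\infty$ and $\sum_{k}\beta(k)^{1-2/p}<\infty$.
\end{assumption}

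To speak of the null limit when $H_0$ may fail, let $(\tilde Y_k)_{k\in\N}$ be a copy of the process $(Y_k)_{k\in\N}$ that is independent of $(X_k)_{k\in\N}$. Under $H_0$, the process $(X_k,\tilde Y_k)_{k\in\N}$ has the same law as $(Z_k)_{k\in\N}$.

\begin{theorem}\label{thm:main}
  Under Assumption~\ref{ass}, $n\,\dcov_n(X,\tilde Y)$ converges in distribution to an integrable random variable $\zeta$. If $d\to\infty$ and $d=o(\sqrt n)$, then, whether or not $H_0$ holds,
  \begin{equation}\label{eq:main}
    d_1(\zeta,nV^*)\xrightarrow[n\to\infty]{\P}0 .
  \end{equation}
\end{theorem}

\begin{remark}
  \citet{bdk} obtain Eq.~\eqref{eq:main} for $d\to\infty$ with $d=\mathcal O(\log(n)^\gamma)$, $0<\gamma<1/2$. They assume finite $(4+\delta)$-th moments, $\beta(k)=\mathcal O(k^{-r})$ with $r>18$, and that $(Z_1,\ldots,Z_d)$ has a density whose essential supremum grows at most exponentially in $d$. Their conditions imply Assumption~\ref{ass} with $p=4$.
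\end{remark}

\begin{proposition}\label{prop:sharp}
  Suppose that Assumption~\ref{ass} holds, that $d\to\infty$, and that $d=o(n)$.
  \begin{enumerate}[(i)]
    \item Under $H_0$, Eq.~\eqref{eq:main} holds.
    \item If $X$ and $Y$ are dependent, then Eq.~\eqref{eq:main} holds only if $d=o(\sqrt n)$.
  \end{enumerate}
\end{proposition}

Fix $\alpha\in(0,1)$ and an integer $L\ge0$. The $L$-lag-test of \citet{bdk} first replaces $X_k$ and $Y_k$ by $(X_k,\ldots,X_{k+L})$ and $(Y_k,\ldots,Y_{k+L})$, and $n$ by $n-L$. It then rejects $H_0$ if $n\,\dcov_n(X,Y)$ exceeds the upper $\alpha$-quantile $c_\alpha^*$ of $nV^*$.

\begin{corollary}\label{cor:test}
  Suppose that Assumption~\ref{ass} holds, that $d\to\infty$, and that $d=o(\sqrt n)$. If $H_0$ holds and the limit $\zeta$ belonging to the lagged vectors is not almost surely zero, then the rejection probability of the $L$-lag-test tends to $\alpha$. If $X_k$ and $Y_l$ are dependent for some $k,l$ with $|k-l|\le L$, then it tends to $1$.
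\end{corollary}

\section{Outline of Proofs}
\label{sec:outline}
Define $\tilde B_k$ like $B_k$, with $\tilde Y_k$ in place of $Y_k$, and let
\[
  T_n:=\frac1{\sqrt n}\sum_{k=1}^nA_k\otimes\tilde B_k .
\]
This sum converges in $d_2$ to a centred Gaussian element $G$ of $\cH$, and $\zeta=\|G\|^2$ (Lemma~\ref{lem:clt}).

Blocks that are not neighbours are nearly independent, even when $H_0$ fails. So most of the $W_{ij}$ are approximately copies of $T_d$, and most pairs of them are approximately independent. A variance computation therefore shows that $Q_n$ converges weakly to $\cL(G)$, in probability. The pairs $(i,j)$ close to the diagonal change the expected second moment of $Q_n$ by $\mathcal O(d/N)$. For $d=o(\sqrt n)$, the convergence thus holds in $d_2$ (Lemma~\ref{lem:lln}).

Finally, we couple each summand of $S^*$ with its own copy of $G$. The normalised sum of these copies again has law $\cL(G)$, and variances of independent errors add. Apart from a term involving the mean of $Q_n$, the sum $S^*$ is therefore at least as close to $G$ as a single summand is. That term and $R^*$ are both negligible, and Eq.~\eqref{eq:boot} gives the theorem.

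\appendix
\section{Proofs and Auxiliary Results}
\label{app}
Assumption~\ref{ass} is in force throughout. The letter $C$ denotes constants that depend only on $p$, the weights and the law of $(Z_k)_{k\in\N}$. Since total variation distance is subadditive over product measures, the mixing coefficients of $(X_k,\tilde Y_k)_{k\in\N}$ are at most $2\beta(k)$.

\subsection{Validity of the Bootstrap}
The first two lemmas are standard; compare Lemma~1 of \citet{yoshihara} and the central limit theorem of \citet{dsw}. We prove them to keep the argument self-contained.

\begin{lemma}\label{lem:cov}
  If $U$ and $V$ are random elements of a separable Hilbert space with finite $p$-th moments, then
  \begin{equation}\label{eq:cov}
    |\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le2\beta(U,V)^{1-2/p}\|U\|_{L_p}\|V\|_{L_p}.
  \end{equation}
  If $\xi_k=g(Z_k)$ or $\xi_k=g(X_k,\tilde Y_k)$ is a centred sequence of such elements, then for every finite $\Lambda\subset\N$,
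  \begin{equation}\label{eq:var}
    \E\Big\|\sum_{k\in\Lambda}\xi_k\Big\|^2\le\sum_{k,l\in\Lambda}|\E\langle\xi_k,\xi_l\rangle|\le C\,\#\Lambda\,\|\xi_1\|_{L_p}^2 .
  \end{equation}
\end{lemma}
\begin{proof}
  Let $P:=\cL(U,V)$ and $P':=\cL(U)\otimes\cL(V)$. The measure $|P-P'|$ has mass $2\beta(U,V)$ and is at most $P+P'$. By H\"older's inequality, the left-hand side of Eq.~\eqref{eq:cov} is therefore at most
  \[
    (2\beta(U,V))^{1-2/p}\Big(\int\|h\|^{p/2}\|h'\|^{p/2}\,\mathrm{d}(P+P')(h,h')\Big)^{2/p},
  \]
  and the Cauchy--Schwarz inequality gives Eq.~\eqref{eq:cov}. Summing it over $k,l\in\Lambda$ gives Eq.~\eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:clt}
  There is a centred Gaussian element $G$ of $\cH$ such that $d_2(T_n,G)\to0$. Moreover, $n\,\dcov_n(X,\tilde Y)$ converges in distribution to $\zeta:=\|G\|^2$.
\end{lemma}
\begin{proof}
  The variables $\xi_k:=A_k\otimes\tilde B_k$ are centred and have finite $p$-th moments. Let $\Pi_K$ be the projection onto the span of the first $K$ vectors of an orthonormal basis of $\cH$. By (F3), the Cram\'er--Wold device and (F1), $\Pi_KT_n$ converges in $d_2$ to a centred Gaussian law for each $K$. By Eq.~\eqref{eq:var} and dominated convergence,
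  \[
    \sup_nd_2(T_n,\Pi_KT_n)\le C\|\xi_1-\Pi_K\xi_1\|_{L_p}\xrightarrow[K\to\infty]{}0 .
  \]
  So the laws of $T_n$ form a Cauchy sequence and have a limit $\cL(G)$. Every $\Pi_KG$ is centred Gaussian, hence so is $G$. By independence and Eq.~\eqref{eq:var}, the product of means $\sqrt n\,\bar A_n\otimes n^{-1}\sum_{k\le n}\tilde B_k$ has second moment at most $C/n$. The second claim now follows from Eq.~\eqref{eq:norm}.
\end{proof}

From now on, let $Q:=\cL(G)$, $q(h):=\|h\|^2$ and $q_K:=\min\{q,K\}$. Note that $d=o(\sqrt n)$ is equivalent to $d/N\to0$.

\begin{lemma}\label{lem:lln}
  If $d\to\infty$ and $d/N\to0$, then $d_2(Q_n,Q)\to0$ in probability.
\end{lemma}
\begin{proof}
  \emph{Bounded functions.} Let $f:\cH\to[0,1]$ be continuous, and put $g:=f-\E f(T_d)$. Suppose that any two of the indices $i,j,k,l$ differ by at least $2$. The four corresponding blocks of the process $Z$ are then more than $d$ time steps apart. Splitting them off one at a time shows that their joint law is within $3\beta(d)$ of the product of their laws in total variation. Under the product law, $W_{ij}$ and $W_{kl}$ are independent copies of $T_d$. Since $|g|\le1$, it follows that $|\E[g(W_{ij})g(W_{kl})]|\le6\beta(d)$. There are at most $18N^3$ other quadruples, so
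  \[
    \E\big[(Q_ng)^2\big]=\frac1{N^4}\sum_{i,j,k,l=1}^N\E[g(W_{ij})g(W_{kl})]\le6\beta(d)+\frac{18}N .
  \]
  As $\E f(T_d)\to Qf$ by Lemma~\ref{lem:clt}, we obtain
  \begin{equation}\label{eq:weak}
    \E|Q_nf-Qf|\to0\qquad\text{for every bounded continuous }f .
  \end{equation}

  \emph{The second moment.} By Eq.~\eqref{eq:tensor},
  \[
    \E\|W_{ij}\|^2=\frac1d\sum_{u,v=1}^d\E\big[\langle A_{i,u},A_{i,v}\rangle\langle B_{j,u},B_{j,v}\rangle\big].
  \]
  If each expectation is replaced by the product of the expectations of its two factors, the right-hand side becomes $\E\|T_d\|^2$. The factors have $L_p$-norms at most $\|A_1\|_{L_{2p}}^2$ and $\|B_1\|_{L_{2p}}^2$, and blocks $i$ and $j$ are at least $|i-j|$ time steps apart. The scalar case of Eq.~\eqref{eq:cov} therefore gives
  \begin{equation}\label{eq:second}
    \big|\E[Q_nq]-\E\|T_d\|^2\big|\le\frac{Cd}{N^2}\sum_{i,j=1}^N\beta(|i-j|)^{1-2/p}\le\frac{Cd}N .
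  \end{equation}
  Hence $\E[Q_nq]\to Qq$ by Lemma~\ref{lem:clt}. Since $q\ge q_K$, this and Eq.~\eqref{eq:weak} yield
  \[
    \E|Q_nq-Qq|\le\E|Q_nq_K-Qq_K|+\E[Q_n(q-q_K)]+Q(q-q_K)\xrightarrow[n\to\infty]{}2Q(q-q_K).
  \]
  Letting $K\to\infty$ shows that $\E|Q_nq-Qq|\to0$.

  By a diagonal argument, every subsequence now has a further subsequence along which, almost surely, $Q_nf\to Qf$ for $f=q$ and for all $f$ in the countable family of (F2). Along it, $d_2(Q_n,Q)\to0$ almost surely by (F1). This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The first claim is part of Lemma~\ref{lem:clt}. For the second, fix the data and let $M$ be the mean of $Q_n$. Let $(U_k,G_k)$, $1\le k\le N$, be independent copies of any coupling of $Q_n$ and $Q$. Then $N^{-1/2}\sum_kU_k$ has the law of $S^*$, and $N^{-1/2}\sum_kG_k$ has law $Q$ because $Q$ is centred Gaussian. The differences $U_k-G_k$ are i.i.d.\ with mean $M$, so
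  \[
    \E^*\Big\|\frac1{\sqrt N}\sum_{k=1}^N(U_k-G_k)\Big\|^2=\E^*\|U_1-G_1\|^2+(N-1)\|M\|^2 .
  \]
  Taking the infimum over couplings and using the triangle inequality, we get
  \begin{equation}\label{eq:three}
    \Delta_n:=d_2(S^*-R^*,G)\le d_2(Q_n,Q)+\sqrt N\|M\|+\big(\E^*\|R^*\|^2\big)^{1/2}.
  \end{equation}

  The first term tends to $0$ in probability by Lemma~\ref{lem:lln}. For the second, put $\hat A_u:=N^{-1}\sum_iA_{i,u}$ and $\hat B_u:=N^{-1}\sum_jB_{j,u}$. Both have second moment at most $C/N$ by Eq.~\eqref{eq:var}, and $M=d^{-1/2}\sum_{u=1}^d\hat A_u\otimes\hat B_u$. By the Cauchy--Schwarz inequality,
  \begin{equation}\label{eq:mean}
    \sqrt N\,\E\|M\|\le\sqrt{N/d}\,\sum_{u=1}^d\|\hat A_u\|_{L_2}\|\hat B_u\|_{L_2}\le C\sqrt{d/N}\to0 .
  \end{equation}
  For the third term, note that $\bar A^*$ is an average of $N$ conditionally i.i.d.\ block means, each with conditional expectation $\bar A_m$. Thus
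  \[
    \E^*\|\bar A^*\|^2\le\|\bar A_m\|^2+\frac1{N^2}\sum_{i=1}^N\Big\|\frac1d\sum_{u=1}^dA_{i,u}\Big\|^2 ,
  \]
  and the right-hand side has expectation at most $C/m$ by Eq.~\eqref{eq:var}. The same holds for $\bar B^*$, which is conditionally independent of $\bar A^*$. Therefore
  \begin{equation}\label{eq:rest}
    \E^*\|R^*\|^2=m\,\E^*\|\bar A^*\|^2\,\E^*\|\bar B^*\|^2=\mathcal O_\P(1/m).
  \end{equation}

  We have shown that $\Delta_n\to0$ in probability. Since $|q(h)-q(h')|\le\|h-h'\|^2+2\|h-h'\|\|h'\|$, Eq.~\eqref{eq:boot} and the Cauchy--Schwarz inequality give
  \[
    d_1(\zeta,mV^*)\le\Delta_n^2+2\Delta_n\|G\|_{L_2}\xrightarrow[n\to\infty]{\P}0 .
  \]
  Finally, $d_1(\zeta,nV^*)\le\frac nm\,d_1(\zeta,mV^*)+(\frac nm-1)\E\zeta$, and $n/m\to1$.
\end{proof}

\subsection{The Range of Block Lengths and the $L$-Lag-Test}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
  The condition $d/N\to0$ was needed only to make the bounds in Eqs.~\eqref{eq:second} and \eqref{eq:mean} tend to $0$. All other steps require only that $d\to\infty$ and $N\to\infty$.

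  (i) Under $H_0$, the left-hand side of Eq.~\eqref{eq:second} is zero. In place of Eq.~\eqref{eq:mean}, we use independence, the bound $|\E\langle\hat B_u,\hat B_v\rangle|\le C/N$ and Eq.~\eqref{eq:var} to obtain
  \[
    N\,\E\|M\|^2=\frac Nd\sum_{u,v=1}^d\E\langle\hat A_u,\hat A_v\rangle\,\E\langle\hat B_u,\hat B_v\rangle
    \le\frac C{dN^2}\sum_{k,l=1}^m|\E\langle A_k,A_l\rangle|\le\frac CN\to0 .
  \]

  (ii) Suppose that Eq.~\eqref{eq:main} holds. Then $\E^*[mV^*]\to\E\zeta=Qq$ in probability, and so $\E^*\|S^*\|^2\to Qq$ in probability by Eqs.~\eqref{eq:boot} and \eqref{eq:rest}. On the other hand, $\E^*\|S^*\|^2=Q_nq+(N-1)\|M\|^2\ge Q_nq$. Keeping only the diagonal terms of $Q_n(q-q_K)$ and applying Jensen's inequality, we find
  \[
    Q_nq\ge Q_nq_K+\frac1{N^2}\sum_{i=1}^N\big(\|W_{ii}\|^2-K\big)
    \ge Q_nq_K-\frac KN+\frac dN\Big\|\frac1m\sum_{k=1}^mA_k\otimes B_k\Big\|^2 .
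  \]
  The variables $A_k\otimes B_k$ have finite $p$-th moments. By Eq.~\eqref{eq:var}, applied after centring, and Eq.~\eqref{eq:norm}, the last squared norm tends in probability to $\dcov(X,Y)>0$. Together with Eq.~\eqref{eq:weak}, this gives
  \[
    \limsup_{n\to\infty}\frac dN\le\frac{Q(q-q_K)}{\dcov(X,Y)}\qquad\text{for every }K .
  \]
  Letting $K\to\infty$ shows that $d/N\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
  For $k>L$, the $k$-th mixing coefficient of the lagged vectors is at most $\beta(k-L)$, so they satisfy Assumption~\ref{ass}. They inherit $H_0$, and by stationarity the two lagged vectors are dependent under the stated alternative. We may therefore assume that $L=0$.

  If $G$ is not almost surely zero, diagonalising its covariance operator shows that $\zeta$ is the sum of a positive multiple of a $\chi_1^2$-variable and an independent non-negative variable. Its law is thus continuous, and its support is a half-line. By Theorem~\ref{thm:main}, $c_\alpha^*$ converges in probability to the unique upper $\alpha$-quantile of $\zeta$, and the first claim follows from Slutsky's theorem.

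  If $X$ and $Y$ are dependent, then $\dcov_n(X,Y)\to\dcov(X,Y)>0$ in probability by Eqs.~\eqref{eq:norm} and \eqref{eq:var}. Markov's inequality and Theorem~\ref{thm:main} give $c_\alpha^*\le\E^*[nV^*]/\alpha=\mathcal O_\P(1)$, which proves the second claim.
\end{proof}

\end{document}
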